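# The Price of Unknown Discrepancies in Learning from Streaming Noisy Data with Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learner on a drifting stream does not know which historical batches resemble the current one. The usual remedy is to estimate distribution discrepancies, but this can cost as much as learning from the current batch alone. We determine how much transfer is possible without them. Suppose that $s$ of $K$ stored batches are i.i.d. samples within discrepancy $\Delta$ of the current distribution, each independent of all other batches, and that the rest are arbitrary. Label noise is symmetric with unknown rates, or has known invertible transition matrices. Take batches of equal noise-adjusted size $\bar n$, and let $L=\ln(eK/s)$. For any training algorithm, our rank-based method matches the model trained on half of each of the $s$ relevant batches, up to $2\Delta+O(\sqrt{L/\bar n})$. The last term does not depend on the model class, but the method needs exponentially many training runs. We show that this cost is unavoidable. For binary classes of sufficiently large VC dimension $d$, for $s\le K/16$, and for $Q\ge(eK/s)^2$ calls to a risk minimization oracle, the minimax excess risk is of order
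$$\min\Big\{1,\ \sqrt{\tfrac{d}{\bar n}},\ \Delta+\sqrt{\tfrac{d}{s\bar n}}+\sqrt{\tfrac{L}{\bar n}\big(1+\tfrac{d}{\ln Q}\big)}\Big\}.$$
Under the planted clique conjecture, a gap of nearly $\sqrt d$ also holds against all polynomial-time learners, for an explicit class on which risk minimization takes linear time.

**Index Terms**—Streaming data, Distribution shift, Label noise, Knowledge transfer, Minimax rate, Oracle complexity.

## 1 Introduction

Data streams often return to regimes that they have visited before. The current batch may be too small to train a model, while the history contains many batches from nearly the same distribution. These batches are mixed with others whose distributions have drifted or whose labels are unreliable. The learner has to exploit the former without being told which they are.

Luo et al. [1], building on the theory of batch distribution drift [2], address this problem through discrepancy-based knowledge transfer. They estimate the discrepancy between each group of historical data and the current batch, and they downweight the distant groups. Their Theorem 2 contains a term $\mathcal O(1/\sqrt n)$, where $n$ is the size of the current batch. This term is a uniform deviation over the hypothesis class, so for VC dimension $d$ it is of order $\sqrt{d/n}$. That is already the error of ignoring the history. The bound therefore leaves a basic question open: *how much can historical data provably help when the discrepancies are unknown?*

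We answer this question, and the answer depends sharply on computation. Our contributions are as follows.

- **Statistically**, we propose **R**ank-based **S**hortlisting and **V**alidation (RSV). Naming $s$ relevant batches out of $K$ takes about $s\ln(eK/s)$ nats, but RSV pays for only $O(\ln(eK/s))$ of them. Under the independence and noise conditions of Section 3.1, this holds for every training algorithm (Theorem 5).
- **In oracle complexity**, we determine the minimax excess risk for binary VC classes as a function of the number $Q$ of risk minimization calls (Theorem 3). We assume $d$ large, $s\le K/16$ and $Q\ge(eK/s)^2$. With equal batch sizes the rate is tight up to constants, and history improves the worst-case error by at most a factor $O(\sqrt{\ln Q})$, however long the stream is.
- **In running time**, we show that the gap also occurs without oracles. Assuming the planted clique conjecture, there is a simple class on which polynomial-time learners gain at most a logarithmic factor from history, whereas RSV gains nearly $\sqrt d$ (Theorem 4).

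Section 2 reviews related work, and Section 3 defines the problem. Section 4 states the limits of transfer. Section 5 describes RSV, Section 6 gives its guarantees, and Section 7 concludes. All proofs are in the supplementary material.

## 2 Related Work

### 2.1 Transfer from Historical Data

When discrepancies are known, one pools the closest sources and balances bias against sample size [3]. The methods in [1], [2], [4] estimate the discrepancies and inherit the estimation error described above. Mansour et al. [5] instead select mixture weights on the target sample. They compete with a stronger benchmark, the best mixture, at a price of about $\sqrt{K/n}$. Mazzetto and Upfal [6] adapt to unknown drift when the useful data form a window that ends at the present. Such windows are nested, unlike the arbitrary subsets considered here. Hanneke and Kpotufe [7] prove that full adaptation can be impossible under transfer exponents. Chakraborty and Maity [8] study the cost of adapting to unknown source biases in parameter estimation.

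### 2.2 Learning from Untrusted Batches

The closest statistical results concern untrusted batches [9]. When a minority fraction $\beta$ of the batches of size $m$ is corrupted, Konstantinov et al. [10] use pairwise discrepancies and incur an additional error of about $\beta\sqrt{d/m}$. Jain and Orlitsky [11] reduce this to $\beta\sqrt{\ln(1/\beta)/m}$ for sufficiently many batches, with efficient algorithms for special classes. When the relevant data are a minority, Charikar et al. [12] propose to produce a short list and then consult trusted data. RSV follows this scheme.

If batches are abundant, a dimension-free price can be obtained by combining [11] with the resilience argument of [13]. That argument needs uniform convergence on the overlap of two candidate groups, which may contain only about $s^2/K$ batches. Our argument keeps all $s$ batches and needs no uniform convergence. In return, it requires the other batches to be independent of the relevant ones. To our knowledge, this guarantee and the trade-off in $Q$ are new.

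We use several known tools. The update in RSV is a multiplicative weights rule [14]. Lemma 2 is a variant of Montgomery-Smith's estimate for Rademacher sums [15]. Theorem 4 follows the approach of [16] and uses the rejection kernel idea of [17]. Oracle separations for online learning were proved in [18].

## 3 Preliminaries

### 3.1 Problem Definition

The learner holds a current batch, indexed by $0$, and historical batches $1,\dots,K$. All batches have at least two examples and remain accessible. Let $\mathcal H$ be a class of predictors. Write $R(h)$ for the clean risk on the current distribution, and $\mathcal E(h)=R(h)-\inf_{\mathcal H}R$ for the excess risk. On a noisy example $z$, the learner can evaluate an observed loss $\ell(h,z)\in[0,1]$.

**Definition 1. (Relevant Batch)** *Let $0<\gamma\le1$ and $\Delta\ge0$. Batch $k$ is $(\gamma,\Delta)$-relevant if its examples are i.i.d., it is independent of the collection of all other batches, and for some $a_k\in\mathbb R$ and $\gamma_k\in[\gamma,1]$,*
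$$\big|\mathbb E_k\,\ell(h,z)-a_k-\gamma_kR(h)\big|\le\gamma_k\Delta\qquad\text{for all }h\in\mathcal H.\tag{1}$$

**Assumption 1.** *The current batch is $(\gamma,0)$-relevant.*

Assumption 1 is in force throughout. Section A verifies (1) under symmetric noise with unknown rates and under known instance-dependent transition matrices. There, $\Delta$ is the clean discrepancy of [1], and $\gamma$ is the fraction of the signal that survives the noise.

Table 1 lists our notation. The letters $c$ and $C$ denote positive absolute constants.

TABLE 1: Main notation.

| Notation | Meaning |
|---|---|
| $n,\ m$ | Sizes of the current batch and of a historical batch |
| $\bar n=\gamma^2n,\ \bar m=\gamma^2m$ | Noise-adjusted sizes |
| $K,\ s$ | Numbers of historical batches and of relevant ones |
| $L$ | $\ln(eK/s)$ |
| $d,\ Q$ | VC dimension and number of oracle calls |

### 3.2 The Risk Minimization Oracle

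For the minimax results, labels lie in $\{\pm1\}$ and both losses are zero-one. An *instance* consists of a class of VC dimension at most $d$, a current batch of size $n$, and $K$ historical batches of size $m$. At least $s$ of the historical batches must be $(\gamma,\Delta)$-relevant.

A call to the empirical risk minimization (ERM) oracle submits finitely many labeled points with real weights. The points need not come from the data, and the weights may be negative. The oracle returns a member of $\mathcal H$ with minimum weighted error, which the learner may then evaluate anywhere. The tie-breaking rule is part of the instance. Weighted training takes one call, and an empirical discrepancy takes two.

A $Q$-call learner knows the parameters and accesses $\mathcal H$ only through at most $Q$ adaptive calls. It has unlimited computation otherwise and may output any classifier. Let $\varepsilon^*(Q)$ be the infimum of all $\varepsilon$ such that some $Q$-call learner has $\mathcal E\le\varepsilon$ with probability at least $9/10$ on every instance. The value $Q=\infty$ denotes a learner that is given $\mathcal H$.

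## 4 Theoretical Study

### 4.1 The Statistical Limit of Transfer

We begin with learners whose computation is unrestricted.

**Theorem 1. (Statistical Lower Bound)** *If $1\le s\le K/16$, then*
$$\varepsilon^*(\infty)\ge c\min\Big\{1,\ \sqrt{\tfrac d{\bar n}},\ \Delta+\sqrt{\tfrac d{s\bar m}}+\sqrt{\tfrac L{\bar n}}+\tfrac{L}{\sqrt{\bar m\ln K}}\Big\}.$$
*The bound holds for every fixed class of VC dimension $d$. Without its last term, it holds even when every batch is i.i.d.*

The terms $\Delta$ and $\sqrt{d/(s\bar m)}$ remain when the relevant batches are known. The other two arise from having to find them.

### 4.2 The Limit of Oracle-Based Transfer

The next theorem covers every method that touches the class only through weighted training and discrepancy computation.

**Theorem 2. (Oracle Lower Bound)** *There is an absolute constant $d_0$ such that the following hold for $d\ge d_0$ and $2\le Q\le e^{d/100}$, even when $\Delta=0$ and every batch is i.i.d.*

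*(a) If $1\le s\le K/16$, then*
$$\varepsilon^*(Q)\ge c\min\Big\{1,\ \sqrt{\tfrac d{\bar n}},\ \sqrt{\tfrac{dL}{\bar m\ln Q}}\Big\}.$$

*(b) If $\gamma=1$ and $s=\lceil(1-\beta)K\rceil$ with $0<\beta\le1/2$, then*
$$\varepsilon^*(Q)\ge c\min\Big\{\beta,\ \sqrt{\tfrac dn},\ \beta\sqrt{\tfrac{d\ln(1/\beta)}{m\ln Q}}\Big\}.$$

Neither bound decreases as the stream grows with a fixed relevant fraction. Part (b) also explains the gap between [10] and [11]. With a number of calls polynomial in $d$, the factor $\sqrt d$ of [10] is necessary up to logarithms.

### 4.3 Critical Factors Limiting Transfer

The two lower bounds are matched by the method of Section 5.

**Theorem 3. (Main Theorem on the Minimax Rate)** *Let $d\ge d_0$, $1\le s\le K/16$ and $(eK/s)^2\le Q\le\infty$. Define*
$$\psi(Q)=\min\Bigg\{1,\ \sqrt{\frac d{\bar n}},\ \underbrace{\Delta+\sqrt{\frac d{s\bar m}}}_{\text{Known discrepancies}}+\underbrace{\sqrt{\frac L{\bar n}}+\sqrt{\frac L{\bar m}}}_{\text{Identification}}+\underbrace{\sqrt{\frac{dL}{\bar m\ln Q}}}_{\text{Computation}}\Bigg\}.$$
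*Then $\varepsilon^*(Q)\le C\psi(Q)$. If $m\ge n$ or $Q\le e^{d/100}$, then also $\varepsilon^*(Q)\ge c\,\psi(Q)$. In the remaining case, $\varepsilon^*(Q)\ge c\sqrt{L/\ln K}\,\psi(Q)$.*

Theorem 3 separates three factors.

- **Known discrepancies.** This is the error of pooling the relevant batches.
- **Identification.** This price involves neither the dimension nor the length of the stream, only the relevant fraction $s/K$.
- **Computation.** In the worst case, $Q$ calls exploit only about $\ln Q/L$ relevant batches. Each further batch multiplies the number of calls by a power of $K/s$.

The computational obstacle also appears without oracles. We use the following form of the planted clique conjecture (see [16], [17]). No randomized polynomial-time algorithm distinguishes $G(N,1/2)$ from the same graph with a clique on $\lceil N^{1/3}\rceil$ uniformly random vertices, with advantage at least $1/2$ for all large $N$.

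**Theorem 4. (Hardness for an Explicit Class)** *There are explicit classes $\mathcal H_N$ and parameters $d=\Theta(N^{1/4}\ln N)$, $n=m=\Theta(N^{1/2})$, $K=\Theta(N)$, $s=\Theta(N^{1/3})$, $\gamma=1$ and $\Delta=0$ with the following properties.*

*(a) Weighted ERM over $\mathcal H_N$ takes linear time.*

*(b) RSV has excess risk $O(\sqrt{\ln N/n})$ with probability at least $9/10$.*

*(c) Under the planted clique conjecture, no polynomial-time learner with a polynomial-time predictor has excess risk at most $c\sqrt{d/n}/\ln N$ with probability $9/10$ on all instances for all large $N$. This holds even when every batch is i.i.d.*

## 5 The Proposed RSV Method

### 5.1 Candidate Generation

Each batch is split into a training half and a validation half. Write $\widehat\ell_k(g)$ for the average loss of $g$ on the validation half of batch $k$.

Let $\mathcal A$ be any training algorithm with outputs in $\mathcal H$. For a nonempty $S\subseteq\{1,\dots,K\}$, let $g_S$ be its output on the training halves of the batches in $S$. Let $g_0$ be its output on the current training half.

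### 5.2 Rank-Based Shortlisting

Validating all candidates on the current batch would cost $\sqrt{sL/\bar n}$. RSV first lets the history shorten the list. It keeps a distribution over the candidates, and each batch promotes those in its top quantile.

**Algorithm 1** shortlist$(\mathcal G,p_1,j)$

*Input:* a finite indexed family $\mathcal G$, a distribution $p_1$ on it, an integer $j\ge1$, and a confidence parameter $\delta\in(0,1/4]$.

1. For $k=1,\dots,K$:
   - Set $U_k(g)=p_k\{g':\widehat\ell_k(g')\le\widehat\ell_k(g)\}$ and $T_k=\{g:U_k(g)\le e^{-5j}\}$.
   - Multiply the weights on $T_k$ by $e^{4j}$, and normalize to obtain $p_{k+1}$.
2. Return $\lceil4e^{6j}\ln(1/\delta)\rceil$ independent draws from $\bar p=\frac1K\sum_{k=1}^Kp_k$.

No candidate can be promoted often, since its weight would exceed one. A good candidate therefore misses the top quantile on many relevant batches. On each such batch, a noticeable fraction of $p_k$ performs at least as well as it does. Because $p_k$ was fixed before that validation half was read, most of this fraction consists of candidates that really are good. Only ranks are used, so the noise rates are not needed.

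### 5.3 The Overall Procedure

Since $s$ is unknown, RSV tries every level $j$ and penalizes the longer lists.

**Algorithm 2** RSV

1. Train $g_0$ and all the candidates $g_S$.
2. For $j=1,\dots,\lceil\ln(eK)\rceil$, let $\Lambda_j=\text{shortlist}(\{g_S\},p_1,j)$ with $p_1(S)\propto e^{-j|S|}$. Add $g_0$ to $\Lambda_1$.
3. Set $\mathrm{pen}_j=\sqrt{\ln(2^{j+1}|\Lambda_j|/\delta)/(2n')}$, where $n'$ is the size of the current validation half.
4. Return the predictor $\widehat h$ that minimizes $\widehat\ell_0(g)+\mathrm{pen}_j$ over all $j$ and $g\in\Lambda_j$.

Under a budget of $Q$ calls, we train only on random subsets of about $\ln Q/L$ batches. Section B.6 specifies this version.

## 6 Theoretical Analysis of RSV Method

The analysis rests on the following lemma.

**Lemma 1.** *Let $S$ be a set of $s$ historical batches that are $(\gamma,\Delta)$-relevant and have validation halves of size at least $v$. Let $j\ge\ln(eK/s)$. Suppose that $\mathcal G\subseteq\mathcal H$, $p_1$ and $g^\circ\in\mathcal G$ depend only on the training halves and on independent randomness, and that $p_1(g^\circ)\ge e^{-3js/2}$. Then, with probability at least $1-2\delta$, Algorithm 1 returns some $g$ with*
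$$R(g)\le R(g^\circ)+2\Delta+\tau,\qquad\tau=\frac1\gamma\sqrt{\frac{2(5j+\ln(4/\delta))}{v}}.$$

The lemma allows $e^{\Theta(js)}$ candidates, yet neither $\tau$ nor the length of the list grows with $s$.

**Theorem 5. (Transfer for Any Training Algorithm)** *Fix any set $S$ of $s\ge1$ historical batches that are $(\gamma,\Delta)$-relevant and have size at least $m$. With probability at least $1-3\delta$, RSV satisfies both*
$$R(\widehat h)\le R(g_S)+2\Delta+C\sqrt{\frac{L+\ln(1/\delta)}{\min\{\bar n,\bar m\}}}\qquad\text{and}\qquad R(\widehat h)\le R(g_0)+C\sqrt{\frac{\ln(1/\delta)}{\bar n}}.$$
*RSV is not given $S$, $s$, $\Delta$ or $\gamma$. The second inequality needs no relevant historical batch.*

There is no capacity assumption on $\mathcal H$. Taking $\mathcal A$ to be ERM gives a counterpart of the weighted transfer bounds in [1], [2] without the additive $\sqrt{d/n}$ term.

**Corollary 1.** *Let $\mathcal H$ be a binary class of VC dimension $d\ge1$, let the loss depend on $h$ only through $h(x)$, let $\mathcal A$ be ERM, and let $\delta=1/100$. Each of the following holds with probability at least $9/10$.*

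*(a) For $S$ as in Theorem 5, containing $N_S$ examples in total,*
$$\mathcal E(\widehat h)\le C\min\Big\{\sqrt{\tfrac d{\bar n}},\ \Delta+\sqrt{\tfrac d{\gamma^2N_S}}+\sqrt{\tfrac L{\min\{\bar n,\bar m\}}}\Big\}.$$

*(b) Suppose that each batch $k$ is $(\gamma,\Delta_k)$-relevant and has size $n_k$, and put $\bar n_k=\gamma^2n_k$. Then, with $q$ ranging over probability vectors on $\{0,\dots,K\}$,*
$$\mathcal E(\widehat h)\le C\min_q\Bigg\{\sum_kq_k\Big(\Delta_k+\sqrt{\tfrac{\ln(eK)}{\bar n_k}}\Big)+\sqrt{d\sum_k\tfrac{q_k^2}{\bar n_k}}\Bigg\}+C\sqrt{\tfrac{\ln(eK)}{\bar n}}.$$

## 7 Conclusion and Future Work

In the model of Section 3, the statistical price of unknown discrepancies does not depend on the hypothesis class. The computational price is large: exploiting $r$ relevant batches takes a number of ERM calls exponential in $r$ in the worst case.

Three limitations remain. When $m<n$ and $Q>e^{d/100}$, our bounds differ by a factor of up to $\sqrt{\ln K/L}$. Our upper bounds do not cover batches that are corrupted in response to the relevant data. Finally, we keep all historical batches, and it would be useful to know what a bounded buffer can achieve.

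## References

[1] W. Luo, S. Chen, T. Zhou, and C. Gong, "A theoretical perspective on streaming noisy data with distribution shift."

[2] P. Awasthi, C. Cortes, and C. Mohri, "Theory and algorithm for batch distribution drift problems," *AISTATS*, 2023.

[3] K. Crammer, M. Kearns, and J. Wortman, "Learning from multiple sources," *JMLR*, 2008.

[4] N. Konstantinov and C. Lampert, "Robust learning from untrusted sources," *ICML*, 2019.

[5] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu, "A theory of multiple-source adaptation with limited target labeled data," *AISTATS*, 2021.

[6] A. Mazzetto and E. Upfal, "An adaptive algorithm for learning with unknown distribution drift," *NeurIPS*, 2023.

[7] S. Hanneke and S. Kpotufe, "A no-free-lunch theorem for multitask learning," *Annals of Statistics*, 2022.

[8] A. Chakraborty and S. Maity, "The statistical cost of adaptation in multi-source transfer learning," arXiv:2605.09471, 2026.

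[9] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," *ITCS*, 2018.

[10] N. Konstantinov, E. Frantar, D. Alistarh, and C. Lampert, "On the sample complexity of adversarial multi-source PAC learning," *ICML*, 2020.

[11] A. Jain and A. Orlitsky, "A general method for robust learning from batches," *NeurIPS*, 2020.

[12] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[13] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," *ITCS*, 2018.

[14] N. Littlestone and M. Warmuth, "The weighted majority algorithm," *Information and Computation*, 1994.

[15] S. Montgomery-Smith, "The distribution of Rademacher sums," *Proceedings of the AMS*, 1990.

[16] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

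[17] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

[18] E. Hazan and T. Koren, "The computational power of optimization in online learning," *STOC*, 2016.

[19] G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu, "Making deep neural networks robust to label noise: A loss correction approach," *CVPR*, 2017.

[20] D. Berend and A. Kontorovich, "On the concentration of the missing mass," *Electronic Communications in Probability*, 2013.

[21] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

---

# Supplementary Material

## A Verification of Assumption 1 and Condition (1)

Let $R_k$ be the clean risk on batch $k$, and suppose $\sup_{\mathcal H}|R_k-R|\le\Delta$. Condition (1) follows whenever $\mathbb E_k\ell=a_k+\gamma_kR_k$ with $\gamma_k\in[\gamma,1]$. For the current batch, $R_0=R$.

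**Symmetric noise with unknown rates.** Suppose there are $M$ classes and the flip rate is $\eta_k<(M-1)/M$. The zero-one loss on noisy labels has mean $\eta_k+\big(1-\frac{M\eta_k}{M-1}\big)R_k(h)$.

**Known instance-dependent noise.** Let the clean loss $\ell^{\rm cl}$ lie in $[0,1]$. Suppose each example comes with its transition matrix $T=T_k(x)$, and that the rows of $T^{-1}$ have $\ell_1$-norm at most $\kappa$. Following the backward correction [19], define
$$\ell(h,z)=\frac12+\frac1{2\kappa}\sum_y(T^{-1})_{\widetilde y\,y}\,\ell^{\rm cl}(h(x),y)\in[0,1].$$
Since $TT^{-1}=I$, its mean is $\frac12+R_k(h)/(2\kappa)$.

## B Proofs of Theoretical Results

In B.1 and B.2 the problem is drawn at random, and the excess risk equals $\theta Z$ with $Z\in[0,1]$. Call the draw *valid* if at least $s$ historical batches are relevant. It suffices to show that every learner satisfies
$$\mathbb E[Z\,\mathbf 1\{\text{valid}\}]\ge1/4.\tag{2}$$
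Indeed, some valid instance then has $\mathbb EZ\ge1/4$. On that instance $\Pr(Z>1/8)\ge1/7>1/10$, so $\varepsilon^*\ge\theta/8$.

We also use two facts about $p=8s/K\le1/2$. First, $\ln(1/p)\ge cL$. Second, Chernoff's bound gives $\Pr(\mathrm{Bin}(K,p)<s)\le e^{-49s/16}<0.05$.

### B.1 Proof of Theorem 1

*Proof.* Fix $D\le d$ shattered points, $\theta\le1/2$ and $u=\gamma\theta$. For $\sigma\in\{\pm1\}^D$, let $x$ be uniform on these points and let the clean label have conditional mean $\theta\sigma_x$. Flipping labels with probability $(1-\gamma)/2$ gives a distribution $P_\sigma$ with conditional mean $u\sigma_x$. Let $P_\varnothing$ have the same features and uniform labels.

Draw $\sigma$ uniformly and draw the current batch from $P_\sigma$. The excess risk is $\theta Z$, where $Z$ is the fraction of the $D$ points on which the output differs from $\sigma$.

Suppose the data consist of $N$ draws from $P_\sigma$, together with independent data whose law does not depend on $\sigma$. Flipping one coordinate of $\sigma$ gives Kullback–Leibler divergence $\frac NDu\ln\frac{1+u}{1-u}\le3Nu^2/D$. If $u^2\le D/(24N)$, Pinsker's inequality bounds the total variation by $1/4$. Each coordinate is then guessed wrongly with probability at least $3/8$. This is Assouad's argument, and it gives
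$$\mathbb EZ\ge3/8\quad\text{whenever}\quad u^2\le D/(24N).\tag{3}$$

We apply (3) to four histories, each time with the largest permitted $\theta$.

1. Take $D=d$. Draw $s$ batches from $P_\sigma$ and the rest from $P_\varnothing$. Then $N=n+sm$, and $\theta\ge c\min\{1,\sqrt{d/\bar n},\sqrt{d/(s\bar m)}\}$.

2. Take $D=d$ and $\theta\le2\Delta$, and draw the whole history from $P_\varnothing$. Every batch is relevant, because $|R(h)-1/2|\le\theta/2$. Then $N=n$, and $\theta\ge c\min\{1,\sqrt{d/\bar n},\Delta\}$.

3. Take $D=\min\{d,\lfloor\log_2(K/s)\rfloor\}$. Include $s$ batches from each of the $2^D$ distributions $P_{\sigma'}$, and draw the rest from $P_\varnothing$. This history does not depend on $\sigma$. Then $N=n$, and $\theta\ge c\min\{1,\sqrt{d/\bar n},\sqrt{L/\bar n}\}$.

4. Take $D=d$, $p=8s/K$ and $\lambda=\ln(1/p)$, and require $u^2m\le\lambda^2/(8\ln(100K))$. Independently, draw each batch from $P_\sigma^m$ with probability $p$, and otherwise from the normalization of $(P_\varnothing^m-pP_\sigma^m)_+$.

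In the fourth history, the law of one batch is pointwise at most $\max\{P_\varnothing^m,pP_\sigma^m\}$. Its total variation from $P_\varnothing^m$ is therefore at most $P_\sigma^m\{\ln(P_\sigma^m/P_\varnothing^m)>\lambda\}$. The log-likelihood ratio is at most $u\sum_{i\le m}\xi_i$, where the $\xi_i$ are i.i.d. signs of mean $u$. Since $u^2m\le\lambda/2$, Hoeffding's inequality bounds this probability by $e^{-\lambda^2/(8u^2m)}\le1/(100K)$.

The whole history is thus within total variation $0.01$ of a law that does not depend on $\sigma$. By (3) with $N=n$, the left side of (2) is at least $3/8-0.01-0.05>1/4$. Here $\theta\ge c\min\{1,\sqrt{d/\bar n},L/\sqrt{\bar m\ln K}\}$.

The largest of the four bounds gives the theorem. The first three histories use only i.i.d. batches. □

### B.2 Proof of Theorem 2

We first show that a rare halfspace of the cube requires a large Euclidean correlation. Let $\mu$ be the uniform measure on $\{\pm1\}^B$.

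**Lemma 2.** *Let $D>0$ and $A=\{\xi\in\{\pm1\}^B:\langle w,\xi\rangle\ge t\}$. If $\mu(A)<e^{-4D}/144$, then there is a unit vector $v$ with $\langle v,\xi\rangle>\sqrt D$ for all $\xi\in A$.*

*Proof.* Suppose some $a$ with $\|a\|_\infty\le1$ and $\|a\|_2^2\le D$ has $\langle w,a\rangle\ge t$. Define a product measure $\Pi$ on the cube as follows. If $|a_i|>1/2$, fix $\xi_i$ so that $w_i\xi_i=|w_i|$. Otherwise give $\xi_i$ mean $a_i$.

Put $Y=\sum_{|a_i|\le1/2}w_i(\xi_i-a_i)$. Each nonzero summand has kurtosis $(1+3a_i^2)/(1-a_i^2)\le3$, so $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge\sqrt{\mathbb EY^2/12}$. By Cauchy–Schwarz, $\Pi(Y\ge0)\ge1/12$, and this also holds if $Y\equiv0$. Under $\Pi$, the event $Y\ge0$ implies $\xi\in A$. A second use of Cauchy–Schwarz gives
$$\tfrac1{144}\le\Pi(A)^2\le\mu(A)\prod_i\big(1+(\mathbb E_\Pi\xi_i)^2\big)\le\mu(A)\,e^{4\|a\|_2^2},$$
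which contradicts the hypothesis.

Hence the support function of $[-1,1]^B\cap\{\|a\|_2\le\sqrt D\}$ at $w$ is smaller than $t$. By convex duality, $w=w'+w''$ with $\|w'\|_1+\sqrt D\|w''\|_2<t$. Every $\xi\in A$ then satisfies $\langle w'',\xi\rangle>\sqrt D\|w''\|_2$. If $w''=0$, then $A$ is empty. Otherwise take $v=w''/\|w''\|_2$. □

*Proof of Theorem 2.* Take $p=8s/K$ for (a), and $p=1-\beta/20$ for (b). Put $\lambda=\ln(1/\min\{p,1-p\})$, $D=d/10$, and
$$u=\min\Bigg\{\gamma(1-p),\ \sqrt{\frac D{16n}},\ (1-p)\sqrt{\frac{\lambda D}{16m\ln(200Q)}}\Bigg\},\qquad\theta=\frac u\gamma.$$
In both cases $\theta$ is at least a constant times the claimed bound, so it remains to prove (2).

**Step 1: the instance.** The domain has $B=100(n+Km)^2$ points. The class is a list of $2^d$ independent uniform functions, so its VC dimension is at most $d$. The oracle returns the first optimal function in the list. The target $h^*$ is the function at a uniformly random position $J$.

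Let $I_1,\dots,I_K$ be i.i.d. Bernoulli$(p)$ and let $I_0=1$. Put $b_k=u(I_k-p)/(1-p)\in[-1,1]$. In batch $k$, features are uniform and $\widetilde y_i=h^*(x_i)\xi_i$, where the $\xi_i$ are independent signs of mean $b_k$. The clean current label has conditional mean $\theta h^*(x)$.

Batches with $I_k=1$ are $(\gamma,0)$-relevant. The draw is valid with probability at least $0.95$, by Chernoff's bound in (a) and Markov's inequality in (b). The excess risk is $\theta Z$, where $Z$ is the fraction of the domain on which the output differs from $h^*$.

At a cost of $0.01$ in total variation, we draw all features without replacement. The labels are then uniform and independent of $(I,\xi)$. Let $\Omega$ consist of the data, the learner's randomness, $J$, and the functions other than $h^*$. Given $\Omega$, the pair $(I,\xi)$ has its original law. Moreover, $h^*(x_i)=\widetilde y_i\xi_i$ on the sample, and $h^*$ is uniform elsewhere.

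**Step 2: a reference run.** Run the learner with position $J$ deleted from the list. This run is determined by $\Omega$. Let $A_t$ be the set of functions that would win its $t$-th call if placed at position $J$. Weighted error is affine in the function, so $A_t$ is a halfspace of the cube. Put $A=\bigcup_tA_t$. The true run returns position $J$ at some call exactly when $h^*\in A$. Otherwise it coincides with the reference run.

Now place at position $J$ a uniform function independent of $\Omega$. In that experiment, $J$ is independent of the list, the data and the learner's randomness. So position $J$ is returned with probability at most $Q2^{-d}$, which means $\mathbb E\mu(A)\le Q2^{-d}$.

For large $d_0$, Markov's inequality gives $\mu(A)\le100Q2^{-d}<e^{-4D}/144$ with probability at least $0.99$. On this event, Lemma 2 gives $A_t\subseteq\{\langle v_t,\cdot\rangle>\sqrt D\}$ for unit vectors $v_t$ determined by $\Omega$.

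**Step 3: no call finds the target.** Fix $\Omega$ and a unit vector $v$. Let $V_k=\sum_{i\in\text{batch }k}v(x_i)\widetilde y_i$. By Cauchy–Schwarz, $|V_0|\le\sqrt n$ and $\sum_{k\ge1}V_k^2\le m$. Write
$$\langle v,h^*\rangle=W+uV_0+\frac u{1-p}\sum_{k\ge1}(I_k-p)V_k,$$
where $W=\langle v,h^*\rangle-\mathbb E[\langle v,h^*\rangle\mid\Omega,I]$.

Given $(\Omega,I)$, the coordinates of $h^*$ are independent. Hoeffding's inequality gives $\Pr(W>\sqrt D/2)\le e^{-d/80}\le1/(200Q)$ for large $d_0$. The second term is at most $\sqrt D/4$.

For the third term we use the Kearns–Saul inequality (proved in [20]):
$$\mathbb Ee^{t(I_k-p)}\le\exp\Big(\frac{(1-2p)\,t^2}{4\ln((1-p)/p)}\Big)\le e^{t^2/(4\lambda)}.$$
The middle expression is defined by continuity at $p=1/2$. The last step uses symmetry in $p$ and the bound $\ln\frac1{1-p}\le2p\ln\frac1p$ for $p\le1/2$. Hence the third term exceeds $\sqrt D/4$ with probability at most
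$$\exp\Big(-\frac{\lambda(1-p)^2D}{16u^2m}\Big)\le\frac1{200Q}.$$
A union bound over the calls, together with Step 2, gives $\Pr(h^*\in A)\le0.02$.

**Step 4: conclusion.** The reference output is independent of $h^*$ off the sample, so its expected disagreement with $h^*$ is at least $0.49$. The left side of (2) is therefore at least $0.49-0.02-0.05-0.01>1/4$. □

### B.3 Proof of Lemma 1

*Proof.* Put $\epsilon=e^{-5j}$. If $T_k$ is nonempty, let $g$ be its member with the largest validation loss. Then $p_k(T_k)\le U_k(g)\le\epsilon$. Each normalizing constant is therefore at most $1+e^{-j}$.

Suppose $g^\circ$ is promoted $t$ times. Since $Ke^{-j}\le s/e$,
$$1\ge p_{K+1}(g^\circ)\ge\exp\big(-\tfrac32js+4jt-s/e\big).$$
Thus $t\le s/2$. At least $s/2$ batches in $S$ have $U_k(g^\circ)>\epsilon$, and so, for every realization of the data,
$$\sum_{k\in S}U_k(g^\circ)\ge s\epsilon/2.\tag{4}$$

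Call $g$ *good* if $R(g)\le R(g^\circ)+2\Delta+\tau$, and *bad* otherwise. Define
$$M_k=p_k\{g\text{ bad}:\widehat\ell_k(g)\le\widehat\ell_k(g^\circ)\}.$$
For $k\in S$ and bad $g$, condition (1) gives $\mathbb E_k[\ell(g,z)-\ell(g^\circ,z)]\ge\gamma\tau$. The validation half of batch $k$ is independent of $(\mathcal G,g^\circ,p_k)$. Hoeffding's inequality for variables in $[-1,1]$, averaged over $g\sim p_k$, gives
$$\mathbb EM_k\le e^{-v\gamma^2\tau^2/2}=\epsilon\delta/4.$$
By Markov's inequality, $\sum_{k\in S}M_k\le s\epsilon/4$ with probability at least $1-\delta$.

On this event, the inequality $p_k(\text{good})\ge U_k(g^\circ)-M_k$ and (4) give
$$\bar p(\text{good})\ge\frac{s\epsilon}{4K}\ge\frac{e^{-6j}}4.$$
All the draws then miss the good set with probability at most $\delta$. □

### B.4 Proof of Theorem 5

*Proof.* Take $j=\lceil L\rceil\le2L$. The initial weight of $S$ at level $j$ is at least
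$$e^{-js}(1+e^{-j})^{-K}\ge e^{-js-s/e}\ge e^{-3js/2}.$$
So Lemma 1 applies with $g^\circ=g_S$ and $v\ge m/3$.

The lists are independent of the current validation half. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\widehat\ell_0(g)-\mathbb E_0\ell(g,z)|\le\mathrm{pen}_i$ for all $i$ and all $g\in\Lambda_i$. The selection rule then gives $\mathbb E_0\ell(\widehat h,z)\le\mathbb E_0\ell(g,z)+2\,\mathrm{pen}_i$. By Assumption 1,
$$R(\widehat h)\le R(g)+\frac{2\,\mathrm{pen}_i}\gamma\le R(g)+C\sqrt{\frac{i+\ln(1/\delta)}{\bar n}}\qquad\text{for all }g\in\Lambda_i.\tag{5}$$
Apply (5) to the predictor supplied by Lemma 1, and to $g_0\in\Lambda_1$. □

### B.5 Proof of Corollary 1

*Proof.* We use the standard VC bound. For $N$ independent examples, with probability at least $1-\delta$, the empirical losses of all $h\in\mathcal H$ are within $C\sqrt{(d+\ln(1/\delta))/N}$ of their means. It follows from symmetrization, chaining and the bounded differences inequality [21], none of which needs identical distributions.

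(a) On the pooled training halves in $S$, the mean loss is within $\bar\gamma\Delta$ of $\bar a+\bar\gamma R(h)$. Here $\bar a$ and $\bar\gamma\ge\gamma$ are the pooled averages of the $a_k$ and $\gamma_k$. Hence, with probability at least $1-2\delta$,
$$\mathcal E(g_S)\le2\Delta+C\sqrt{d/(\gamma^2N_S)},\qquad\mathcal E(g_0)\le C\sqrt{d/\bar n}.\tag{6}$$
Combine this with Theorem 5. The total failure probability is at most $5\delta$.

(b) Fix a minimizing $q$, which is deterministic. If $q_0\ge1/4$, the claimed bound is at least a constant times $\sqrt{d/\bar n}$, so the guarantee through $g_0$ suffices.

Otherwise let $e_k=\Delta_k+\sqrt{\ln(eK)/\bar n_k}$, $\bar e=\sum_kq_ke_k$ and $S=\{k\ge1:e_k\le2\bar e\}$. Markov's inequality gives $\sum_{k\in S}q_k\ge1/4$. Cauchy–Schwarz then gives $1/N_S\le16\sum_kq_k^2/n_k$. Every batch in $S$ has $\Delta_k\le2\bar e$ and $\sqrt{\ln(eK)/\bar n_k}\le2\bar e$. Apply (a) to $S$. □

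### B.6 Proof of Theorem 3

*Proof.* **Upper bound.** Let $r=\min\{s,\lfloor\ln Q/(2L)\rfloor\}\ge1$. Draw $\lceil4e^{rL}\rceil$ independent uniform subsets of $r$ historical batches. Let $\mathcal G$ consist of the ERM predictors on their training halves. Together with $g_0$, this takes at most $4\sqrt Q+2\le Q$ calls.

Run Algorithm 1 with uniform $p_1$, $j=\lceil L\rceil\ge4$ and $\delta=1/100$ to obtain $\Lambda_j$. Put $\Lambda_1=\{g_0\}$, and select from these two lists as in Algorithm 2.

Fix a set $S$ of $s$ relevant batches. One random subset lies inside $S$ with probability
$$\binom sr\Big/\binom Kr\ge\frac{(s/r)^r}{(eK/r)^r}=e^{-rL}.$$
So some subset does, except with probability $e^{-4}$. Condition on the subsets, and let $g^\circ$ be the predictor of the first one inside $S$.

Since $|\mathcal G|\le5e^{js}\le e^{3js/2}$, Lemma 1 applies. Combining it with (5) and (6) shows that, with probability at least $1-e^{-4}-5\delta>9/10$,
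$$\mathcal E(\widehat h)\le C\min\Big\{\sqrt{\tfrac d{\bar n}},\ \Delta+\sqrt{\tfrac d{r\bar m}}+\sqrt{\tfrac L{\bar m}}+\sqrt{\tfrac L{\bar n}}\Big\}.$$
Finally, $1/r\le1/s+4L/\ln Q$, and $\mathcal E\le1$ always.

**Lower bound.** We have $\varepsilon^*(Q)\ge\varepsilon^*(\infty)$. If $Q\le e^{d/100}$, the computation term dominates $\sqrt{L/\bar m}$, so Theorems 1 and 2(a) give $c\,\psi(Q)$. Otherwise the computation term is at most $10\sqrt{L/\bar m}$. Theorem 1 then gives $c\,\psi(Q)$ when $m\ge n$, and $c\sqrt{L/\ln K}\,\psi(Q)$ in general. □

### B.7 Proof of Theorem 4

*Proof.* Let $r=\lfloor N^{1/4}\rfloor$ and $b=\lfloor N/(2r)\rfloor$. A feature is a pair $(i,x)$ with region $i\in\{1,\dots,r\}$ and $x\in\{\pm1\}^b$. A member of $\mathcal H_N$ chooses one coordinate $j_i$ for each region and predicts $x_{j_i}$. Set
$$d=\lceil r\log_2b\rceil,\quad n=m=r^2,\quad K=\lfloor N/2\rfloor-2,\quad s=\lfloor N^{1/3}/4\rfloor.$$
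The VC dimension is at most $\log_2|\mathcal H_N|\le d$. Weighted ERM picks the best coordinate separately in each region, which proves (a). Since $s\ge d$ for large $N$, Corollary 1(a) proves (b).

For (c), let $\theta=1/(10\sqrt{r\ln N})$. Then $\theta/4\ge c\sqrt{d/n}/\ln N$. Suppose a polynomial-time learner attains excess risk $\theta/4$. We use it to detect a planted clique.

**Step 1: from an edge to many signs.** Let $\mu$ be uniform on $\{\pm1\}^{2r}$, and let $P$ be the product measure with mean $\theta$. We have $\ln(P/\mu)(\xi)\le\theta\sum_i\xi_i$. By Hoeffding's inequality, with $P$-probability at least $1-N^{-3}$ this is at most
$$2r\theta^2+\theta\sqrt{12r\ln N}<\ln2.$$
Thus $\underline P=\min\{P,2\mu\}$ has mass $1-\eta$ with $\eta\le N^{-3}$. Define
$$P'=\underline P+\frac\eta{1+\eta}(2\mu-\underline P),\qquad P''=2\mu-P'.$$
Both are probability measures, and $P'$ is within total variation $\eta$ of $P$. Their values depend only on $\sum_i\xi_i$, so both can be sampled in polynomial time with exponentially small error.

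Map an edge to a draw from $P'$, and a non-edge to a draw from $P''$. A fair random edge then becomes exactly $\mu$.

**Step 2: from a graph to batches.** Call the first $\lfloor N/2\rfloor$ vertices rows. From the remaining vertices, form $r$ blocks of $b$ columns. Apply Step 1 independently to every row–column pair. Each row then supplies $2r$ vectors in $\{\pm1\}^b$ for each block.

To generate an example from a row, draw a uniform region $i$ and a uniform label $y$. Take the next unused vector $\xi$ of block $i$, and output $((i,y\xi),y)$. Generate $m$ examples from each row. By Chernoff's bound, some supply runs out with probability at most $Nre^{-r/3}=o(1)$, and in that case we reject.

Up to total variation $o(1)$, and given the clique, the rows yield independent i.i.d. batches. Outside the clique, and in every row of $G(N,1/2)$, labels are uniform and independent of the features. All clique rows share one distribution. Under it, a clique coordinate agrees with the label with probability $(1+\theta)/2$, and any other coordinate does so with probability $1/2$.

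In the planted case, with probability $1-o(1)$, at least $s+2$ rows lie in the clique and every block meets it. The best risk in $\mathcal H_N$ on the shared distribution is then $(1-\theta)/2$.

**Step 3: the test.** For each ordered pair of distinct rows, use the first as the current batch and reserve the second for testing. Run the learner, within its time bound, with the other $K$ rows as history. Accept if some run has test error at most $1/2-\theta/8$.

In $G(N,1/2)$, Hoeffding's inequality bounds the acceptance probability by $N^2e^{-m\theta^2/32}+o(1)=o(1)$. In the planted case, consider a pair of clique rows. With probability at least $9/10-o(1)$, the learner returns a predictor of risk at most $1/2-\theta/4$. That predictor passes the test with probability $1-o(1)$. The advantage exceeds $1/2$ for all large $N$, contradicting the conjecture. □
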